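# A short proof of the Hoai–Yen convergence theorems for multiobjective steepest descent with adaptive stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two convergence theorems of Hoai and Yen for their line-search-free methods NSDMO2 and NSDMO4. All objectives have globally Lipschitz gradients, and, as in the original theorems, the rates hold after the last stepsize reduction. If the directional derivatives are quasiconvex along segments and one objective is bounded below, accumulation points are Pareto critical and the smallest direction norm is $O(1/\sqrt K)$. If the objectives are convex and some point is at least as good as all late iterates, the iterates converge to a weakly efficient point and a weighted objective gap is $O(1/K)$. The convergence is linear if, in addition, the objectives are strongly convex. The proof consists of a counting argument, the mean value theorem and one Lyapunov inequality, and it recovers the original constants. It also gives R-linear convergence in the strongly convex case for every value of the parameter $\eta_0\in(0,1)$, whereas the original linear rate requires $\eta_0\le 1/2$.

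*Keywords:* Multiobjective programming, steepest descent method, adaptive stepsize, Lyapunov function, convergence rate

## 1. Introduction

Many decision problems involve several competing criteria. Without constraints, they take the form

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)), \tag{1.1}$$

where we take each $f_i:\mathbb R^n\to\mathbb R$ to be differentiable. The steepest descent method for Problem (1.1) is

$$x^{k+1}=x^k+t_kd^k, \tag{1.2}$$

where $t_k>0$ is a stepsize and $-d^k$ is the shortest vector in the convex hull of the gradients $\nabla f_i(x^k)$.

Fliege & Svaiter (2000) studied (1.2) with an Armijo line search. Convergence rates were obtained by Fliege et al. (2019) and Zeng et al. (2019). Hoai & Yen (2025) removed the line search by adapting the single-objective stepsize of Hoai et al. (2024); see also Hoai & Thai (2024). Their rule reduces the stepsize when a difference of gradients reveals large curvature, and increases it slightly otherwise. Their main results, Theorems 3.11 and 4.2, treat the variants NSDMO2 and NSDMO4 in the nonconvex and convex settings, respectively. The original proof, which is the only one we know of, uses eight lemmas, three of them quoted from the literature.

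Our proof draws on two ideas from the analysis of other methods. The first is to count the iterations at which a stepsize drops by a fixed factor. It appears in Lan et al. (2024), Anh & Thang (2025, Lemma 3.3), Yagishita & Ito (2025, inequality (10)) and, for multiobjective steepest descent, Jiang (2026, Theorem 1). The stepsize rules in those papers use function values, so their theorems do not cover the present methods. The second is to add an objective gap to a squared distance to obtain a decreasing quantity. See Malitsky & Mishchenko (2020) and Latafat et al. (2023) for adaptive gradient methods, and Yin (2025) for a multiobjective gradient flow.

**Contributions:** We prove both theorems of Hoai and Yen from three short lemmas, using only elementary calculus and convexity.

(i) A single two-sided bound on $t_k$ gives all the required properties of the stepsizes.

(ii) The mean value theorem gives eventual descent. It needs the quasiconvexity assumption only for the individual objectives, rather than for all their convex combinations.

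(iii) In the convex setting, one Lyapunov inequality gives convergence of the iterates and both rates, with no appeal to quasi-Fejér theory. For strongly convex objectives it also gives an R-linear rate when $1/2<\eta_0<1$. This range contains the value $\eta_0=0.99$ used in the experiments of Hoai and Yen.

Section 2 fixes the notation. Sections 3 and 4 prove the nonconvex and convex theorems. Section 5 compares the two proofs, and Section 6 concludes.

## 2. Preliminaries

Inequalities between vectors are componentwise. Let $\Delta_m=\{w\in\mathbb R^m: w\ge0,\ \sum_iw_i=1\}$, and write

$$\varphi_w=\sum_{i=1}^m w_if_i\qquad (w\in\Delta_m).$$

**Definition 2.1.** A point $x^*$ is *weakly efficient* if no $x$ satisfies $F(x)<F(x^*)$. It is *Pareto critical* if no $v$ satisfies $\langle\nabla f_i(x^*),v\rangle<0$ for all $i$.

**Remark 2.2.** Suppose that $\nabla\varphi_w(x^*)=0$ for some $w\in\Delta_m$. Then $x^*$ is Pareto critical, because a convex combination of negative numbers is negative. If all $f_i$ are convex, then $x^*$ minimizes $\varphi_w$, and is weakly efficient for the same reason.

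The direction in (1.2) is given by

$$\lambda^k\in\operatorname*{arg\,min}_{\lambda\in\Delta_m}\|\nabla\varphi_\lambda(x^k)\|^2,\qquad d^k=-\nabla\varphi_{\lambda^k}(x^k). \tag{2.1}$$

By this choice, the function $\tau\mapsto\|-(1-\tau)d^k+\tau\nabla f_i(x^k)\|^2$ attains its minimum over $[0,1]$ at $0$. Its derivative there is nonnegative, which is the familiar inequality

$$\langle\nabla f_i(x^k),d^k\rangle\le-\|d^k\|^2,\qquad i=1,\dots,m. \tag{2.2}$$

## 3. The algorithms and their convergence for a class of nonconvex problems

**Assumption 1.** Each $\nabla f_i$ is Lipschitz continuous on $\mathbb R^n$ with constant $L_i>0$. We put $L=\max_iL_i$.

**Assumption 2.** For each $i$ and all $u,v\in\mathbb R^n$, the function $\tau\mapsto\langle\nabla f_i(u+\tau(v-u)),v-u\rangle$ is quasiconvex on $[0,1]$.

Assumption 2 holds when each $f_i$ is convex, concave or quadratic, since the function in question is then monotone. Hoai and Yen impose the same condition on every $\varphi_w$, so their assumption implies ours.

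> **Algorithm 3.1** (NSDMO$\ell$, $\ell\in\{2,4\}$; Hoai & Yen, 2025)
>
> **Step 0.** Take $x^0\in\mathbb R^n$, $t_0>0$, $0<\eta_1<\eta_0<1$, and numbers $\varepsilon_k>0$ with $E=\sum_{k\ge0}\varepsilon_k<\infty$. Set $k=0$.
>
> **Step 1.** Compute $\lambda^k$ and $d^k$ from (2.1). Put $s^k=t_kd^k$, $x^{k+1}=x^k+s^k$ and
> $$a_k=\begin{cases}\max_i|\langle\nabla f_i(x^{k+1})-\nabla f_i(x^k),s^k\rangle|,&\ell=2,\\[2pt] \max_i\|\nabla f_i(x^{k+1})-\nabla f_i(x^k)\|\,\|s^k\|,&\ell=4.\end{cases}$$
>
> **Step 2.** If $a_k>\eta_0\|s^k\|^2/t_k$, put $t_{k+1}=\eta_1\|s^k\|^2/a_k$; we call such an iteration a *reduction*. Otherwise put $t_{k+1}=(1+\varepsilon_k)t_k$. Increase $k$ by one and go to Step 1.

The theorems concern infinite sequences, so we omit the stopping test on $\|d^k\|$. The iteration remains well defined when $d^k=0$, since no reduction then occurs. All we need to know about $a_k$ is that, by the Cauchy–Schwarz inequality and Assumption 1,

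$$\langle\nabla f_i(x^{k+1})-\nabla f_i(x^k),s^k\rangle\le a_k\le L\|s^k\|^2,\qquad i=1,\dots,m. \tag{3.1}$$

**Lemma 3.1.** *Under Assumption 1, $t_k\ge t_{\min}:=\min\{t_0,\eta_1/L\}$ for all $k$, and there are finitely many reductions. After the last one, $t_k$ increases to a finite limit $t^*$.*

*Proof.* At a reduction, (3.1) and the test in Step 2 give $\eta_1/L\le t_{k+1}<(\eta_1/\eta_0)t_k$. At any other iteration, $t_k<t_{k+1}\le e^{\varepsilon_k}t_k$. If $N_k$ is the number of reductions before iteration $k$, induction gives

$$t_{\min}\le t_k\le t_0e^{E}(\eta_1/\eta_0)^{N_k}. \tag{3.2}$$

Since $\eta_1/\eta_0<1$, both $N_k$ and $t_k$ are bounded, and the claims follow. □

From now on, $\hat k$ is any index such that no iteration $k\ge\hat k$ is a reduction. This is the index denoted by $\hat k_\ell$ in Hoai & Yen (2025).

**Lemma 3.2.** *Under Assumptions 1 and 2, for all $k\ge\hat k$ and all $i$,*

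$$f_i(x^k)-f_i(x^{k+1})\ge(1-\eta_0)t_k\|d^k\|^2. \tag{3.3}$$

*Consequently, the same inequality holds with any $\varphi_w$, $w\in\Delta_m$, in place of $f_i$.*

*Proof.* Let $g(\tau)=\langle\nabla f_i(x^k+\tau s^k),s^k\rangle$. By (2.2), $g(0)\le-t_k\|d^k\|^2$. As iteration $k$ is not a reduction, (3.1) gives $g(1)-g(0)\le a_k\le\eta_0t_k\|d^k\|^2$. By the mean value theorem and quasiconvexity, there is $\tau\in(0,1)$ with

$$f_i(x^{k+1})-f_i(x^k)=g(\tau)\le\max\{g(0),g(1)\}\le-(1-\eta_0)t_k\|d^k\|^2.\qquad\square$$

The next result contains Theorem 3.11 of Hoai & Yen (2025).

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. Suppose that $\hat f_{i_0}:=\inf_{k\ge\hat k}f_{i_0}(x^k)$ is finite for some $i_0$, as is the case when $f_{i_0}$ is bounded below on $\mathbb R^n$. Then Algorithm 3.1 has the following properties.*

*(i) $F(x^{k+1})\le F(x^k)$ for all $k\ge\hat k$.*

*(ii) $d^k\to0$, and for every $K>\hat k$,*

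$$\min_{\hat k\le k\le K-1}\|d^k\|\le\sqrt{\frac{f_{i_0}(x^{\hat k})-\hat f_{i_0}}{(1-\eta_0)t_{\min}(K-\hat k)}}.$$

*(iii) Each accumulation point $x^*$ of $\{x^k\}$ satisfies $\nabla\varphi_{\lambda^*}(x^*)=0$ for some $\lambda^*\in\Delta_m$, and hence is Pareto critical.*

*Proof.* Part (i) follows from (3.3). Summing (3.3) gives

$$(1-\eta_0)t_{\min}\sum_{k\ge\hat k}\|d^k\|^2\le f_{i_0}(x^{\hat k})-\hat f_{i_0},$$

which proves (ii). For (iii), use the compactness of $\Delta_m$ to choose a subsequence along which $(x^k,\lambda^k)\to(x^*,\lambda^*)$. Passing to the limit in $\nabla\varphi_{\lambda^k}(x^k)=-d^k$ gives $\nabla\varphi_{\lambda^*}(x^*)=0$, and Remark 2.2 applies. □

**Remark 3.4.** The introduction of Hoai & Yen (2025) also mentions boundedness of $\{x^k\}$ in this setting. This is not asserted in their Theorem 3.11, and it can fail. For $m=n=1$, the function $f_1(x)=\ln(1+e^x)$ satisfies all the hypotheses and has no critical point. By (iii), its iterates have no accumulation point.

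## 4. Convergence and rates for convex problems

**Assumption 3.** Every $f_i$ is convex.

This implies Assumption 2. Let $\mu\ge0$ be such that

$$f_i(z)\ge f_i(x)+\langle\nabla f_i(x),z-x\rangle+\frac\mu2\|z-x\|^2\qquad\text{for all }x,z\text{ and }i. \tag{4.1}$$

One can always take $\mu=0$. If the $f_i$ are strongly convex with moduli $\mu_i>0$, we take $\mu=\min_i\mu_i$. For $z\in\mathbb R^n$ and $w\in\Delta_m$, define

$$V_k(z,w)=\|x^k-z\|^2+c\,\bigl(\varphi_w(x^k)-\varphi_w(z)\bigr),\qquad c=\frac{t^*\max\{0,2\eta_0-1\}}{1-\eta_0}.$$

**Lemma 4.1.** *Under Assumptions 1 and 3, for all $z\in\mathbb R^n$, $w\in\Delta_m$ and $k\ge\hat k$,*

$$V_k(z,w)-V_{k+1}(z,w)\ge2t_k\bigl(\varphi_{\lambda^k}(x^{k+1})-\varphi_{\lambda^k}(z)\bigr)+\mu t_k\|x^k-z\|^2. \tag{4.2}$$

*Proof.* Write $\varphi=\varphi_{\lambda^k}$, so that $x^{k+1}=x^k-t_k\nabla\varphi(x^k)$. Expand the square, then apply (4.1) and (3.3) to $\varphi$:

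$$\begin{aligned}
\|x^{k+1}-z\|^2&=\|x^k-z\|^2+2t_k\langle\nabla\varphi(x^k),z-x^k\rangle+t_k^2\|d^k\|^2\\
&\le(1-\mu t_k)\|x^k-z\|^2-2t_k\bigl(\varphi(x^k)-\varphi(z)\bigr)+t_k^2\|d^k\|^2\\
&\le(1-\mu t_k)\|x^k-z\|^2-2t_k\bigl(\varphi(x^{k+1})-\varphi(z)\bigr)+(2\eta_0-1)t_k^2\|d^k\|^2.
\end{aligned}$$

By $t_k\le t^*$ and (3.3) for $\varphi_w$, the last term is at most $c\,(\varphi_w(x^k)-\varphi_w(x^{k+1}))$. Rearranging gives (4.2). □

The remaining hypothesis is the same as that of Hoai and Yen.

**Assumption 4.** The set $T=\{z\in\mathbb R^n:F(z)\le F(x^k)\text{ for all }k\ge\hat k\}$ is nonempty.

The following result contains their Theorem 4.2. Each part comes from a choice of $(z,w)$ in (4.2).

**Theorem 4.2.** *Under Assumptions 1, 3 and 4, Algorithm 3.1 has the following properties.*

*(i) The sequence $\{x^k\}$ converges to a weakly efficient point $x^*\in T$.*

*(ii) Let $K>\hat k$ and $\bar\lambda=\frac1{K-\hat k}\sum_{k=\hat k}^{K-1}\lambda^k\in\Delta_m$. For every $z\in T$, in particular for $z=x^*$, and every index $i_0$,*

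$$\varphi_{\bar\lambda}(x^K)-\varphi_{\bar\lambda}(z)\le\frac{D}{2t_{\min}(K-\hat k)},\qquad D=\|x^{\hat k}-z\|^2+c\,\bigl(f_{i_0}(x^{\hat k})-f_{i_0}(z)\bigr).$$

*(iii) Suppose that all $f_i$ are strongly convex, and let $\rho=1-\mu t_{\min}/(1+cL)$. Then $0<\rho<1$ and*

$$\|x^k-x^*\|^2\le(1+cL)\,\rho^{\,k-\hat k}\,\|x^{\hat k}-x^*\|^2,\qquad k\ge\hat k. \tag{4.3}$$

*If moreover $\eta_0\le1/2$, then*

$$\|x^{k+1}-x^*\|^2\le(1-\mu t_{\min})\|x^k-x^*\|^2,\qquad k\ge\hat k. \tag{4.4}$$

*Proof.* Throughout, $k\ge\hat k$. For $z\in T$ and any $w\in\Delta_m$, we have $V_k(z,w)\ge\|x^k-z\|^2$, and $V_k(z,w)$ is nonincreasing in $k$ by (4.2).

(i) Since $T\neq\emptyset$, it follows that $\{x^k\}$ is bounded. Let $x^*$ be an accumulation point. By (3.3) and continuity, $F(x^k)$ decreases to $F(x^*)$, so $x^*\in T$. Thus $V_k(x^*,w)$ is nonincreasing, and it tends to $0$ along a subsequence. Hence $V_k(x^*,w)\to0$ and $x^k\to x^*$. As $F(x^k)\ge F(x^*)$, Theorem 3.3 applies and provides $\lambda^*\in\Delta_m$ with $\nabla\varphi_{\lambda^*}(x^*)=0$. By Remark 2.2, $x^*$ is weakly efficient.

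(ii) Let $w$ be the $i_0$-th unit vector, so that $V_{\hat k}(z,w)=D$. Sum (4.2) over $\hat k\le k<K$. Since $F(x^{k+1})\ge F(x^K)\ge F(z)$ for these $k$,

$$D\ge2t_{\min}\sum_{k=\hat k}^{K-1}\bigl(\varphi_{\lambda^k}(x^K)-\varphi_{\lambda^k}(z)\bigr)=2t_{\min}(K-\hat k)\bigl(\varphi_{\bar\lambda}(x^K)-\varphi_{\bar\lambda}(z)\bigr).$$

(iii) We have $0<\rho<1$ because $0<\mu t_{\min}\le Lt_{\min}\le\eta_1<1$. Put $V_k=V_k(x^*,\lambda^*)$. By convexity, $\nabla\varphi_{\lambda^*}(x^*)=0$ and Assumption 1,

$$\varphi_{\lambda^*}(x^k)-\varphi_{\lambda^*}(x^*)\le\langle\nabla\varphi_{\lambda^*}(x^k),x^k-x^*\rangle\le L\|x^k-x^*\|^2.$$

Therefore $V_k\le(1+cL)\|x^k-x^*\|^2$, and (4.2) yields

$$V_{k+1}\le V_k-\mu t_{\min}\|x^k-x^*\|^2\le\rho V_k.$$

Iterating proves (4.3). If $\eta_0\le1/2$, then $c=0$ and the last display is (4.4). □

**Remark 4.3.** Since $f_{i_0}(x^{\hat k})\ge f_{i_0}(x^*)$, the constant $D$ for $z=x^*$ equals the constant that Hoai and Yen write as a maximum of two terms. Their linear rate is (4.4), and (4.3) is an addition for $\eta_0>1/2$. The averaged multiplier $\bar\lambda$ comes from Fliege et al. (2019). A multiplier at the limit point is also used in the rate analysis of a line search method by Chen et al. (2023).

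## 5. Comparison with the original proof

We keep the overall order of the original argument: stepsizes, descent, then distances. The summations in Theorems 3.3(ii) and 4.2(ii) are standard and common to both proofs. The table lists what has changed. Numbers in the middle column refer to Hoai & Yen (2025).

| Step | Original proof | Present proof |
|---|---|---|
| Slope along $d^k$ | KKT conditions and strong duality (Lemma 2.3) | One derivative, (2.2) |
| Stepsizes | Convergence via the positive and negative parts of a logarithmic series, then a subsequence contradiction (Lemmas 3.6 and 3.7) | The bound (3.2) |
| Descent | Estimates of an integral remainder (Lemma 3.9) | Mean value theorem |
| Criticality | Quoted continuity of the direction map and characterization of its zeros (Lemma 2.2) | Compactness of $\Delta_m$ |
| Weak efficiency | A second limit argument, with multipliers | The multiplier already found |
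| Convergence of iterates | A separate distance estimate and the quoted quasi-Fejér theorem (Lemma 2.5) | Monotonicity in (4.2) |
| Sublinear rate | A second descent estimate (Lemma 4.1) and a separately summed error term | Summing (4.2) |
| Linear rate | That estimate repeated under strong convexity, for $\eta_0\le1/2$ | (4.2) with $w=\lambda^*$, for all $\eta_0\in(0,1)$ |

Two changes account for most of the saving. First, we count the reductions before proving that $t_k$ converges, so that convergence follows from monotonicity. Second, the error term $(2\eta_0-1)\|x^{k+1}-x^k\|^2$, which also occurs in inequality (4.12) of Hoai and Yen, is absorbed into $V_k$. This works for every weight $w$ because all objectives decrease, and the freedom to choose $w$ lets one inequality serve all three parts of Theorem 4.2.

## 6. Conclusions

Both convergence theorems for NSDMO2 and NSDMO4 follow, under their original hypotheses and with their original constants, from the three inequalities (3.2), (3.3) and (4.2). The same argument weakens the quasiconvexity assumption and gives an R-linear rate in the strongly convex case for all $\eta_0\in(0,1)$. Two limitations of the original theorems remain. They do not cover the variants NSDMO1 and NSDMO3, and the rates start from an index $\hat k$ that is not known in advance: (3.2) bounds the number of reductions, but not the time of the last one.
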